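# Universal Credit Functions for Multi-Model Parameter Estimation in Isotropic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-model algorithm of Petridis and Kehagias tracks a switching parameter by multiplying the credit of each model by a decreasing function of its error over a block of $N$ measurements. We ask which functions work without knowledge of the noise. We assume Markovian switching at a small known rate $\epsilon$, a nonlinear system which forgets past parameter values, and separated models with regular long-run behavior. The noise blocks are independent and rotation invariant, with a density and a mild condition near zero.

We prove that the error probability is $O(\epsilon\log(1/\epsilon))$ for all such systems and noises if and only if the function is superharmonic. This requires $N\ge3$ and excludes every probability density. Among these functions, the Newton kernel $r^{2-N}$ is asymptotically best for all unimodal noises simultaneously. In Gaussian noise its error is asymptotically at most $N/(N-2)$ times that of any estimator which withstands changes of the noise level. A determinant kernel gives corresponding results when the covariance between the outputs is also unknown.

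*Key words:* Parameter Estimation; Multiple Models; Nonlinear Systems; Unknown Noise; Superharmonic Functions.

## 1 Introduction

A standard way to estimate a parameter on-line is to run one model for each candidate value and compare the model outputs with the data. The Partition Algorithm (Lainiotis, 1971) makes the comparison by Bayes' rule. Petridis and Kehagias (1998) extended it to nonlinear systems with a switching parameter and proposed to drop its probabilistic interpretation. In their algorithm each model has a *credit*, which is multiplied after every block of data by a Gaussian function of the model's error. They state that the noise statistics need not be known and, in their Remark 5, that any decreasing function may replace the Gaussian. Their convergence theorem concerns a deterministic approximation, in which the fluctuations of the errors have been averaged out.

Here we keep the fluctuations and ask *which* decreasing functions require no knowledge of the noise. The benchmark is the optimal filter of a Markov chain with switching rate $\epsilon$. It uses the noise law and, under regularity conditions, errs with probability of order $\epsilon\log(1/\epsilon)$ (Khasminskii & Zeitouni, 1996). For the systems of Section 3, we determine all functions which attain this order in every isotropic noise, and we compute their exact error constants. None of them is a likelihood, so leaving Bayes' rule is in fact necessary. For unimodal noise one of them is best, and it contains no scale parameter.

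The closest earlier work is of three kinds. First, Pambukyan and Nersisyan (2026) obtain sharp slow-switching asymptotics for window estimators, whose windows are tuned to the noise level. Cooper and Meyn (2024) analyze the detection of a single change with a mismatched statistic. Second, nonnegative statistics with mean at most one, called e-values, yield nonparametric change detectors (Shin, Ramdas & Rinaldo, 2024; Saha & Ramdas, 2026) and tests of rotation invariance (Koning, 2023; Lardy & Pérez-Ortiz, 2024). We use the same mean-one principle, but a credit algorithm needs one function whose *ratios* are e-values for every pair of models. Third, the functions we arrive at are known as shrinkage priors (Stein, 1981; Matsuda & Komaki, 2015; Matsuda & Strawderman, 2022). To our knowledge, their role as credit functions and the three theorems below are new.

## 2 The Parameter Estimation Algorithm

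The system and its $K\ge2$ models are

$$x_s=F(x_{s-1},u_s;z_s),\qquad y_s=g(x_{s-1},u_s;z_s)+w_s, \tag{1}$$

$$x_s^k=F(x_{s-1}^k,u_s;\theta_k),\qquad y_s^k=g(x_{s-1}^k,u_s;\theta_k). \tag{2}$$

The output $y_s$ lies in $\mathbb R^M$. The input and the initial states are deterministic. The parameter $z_s$ is a stationary Markov chain on $\{\theta_1,\dots,\theta_K\}$ with transition matrix $P$, independent of the noise $w_s$.

Block $t$ consists of the times $(t-1)L+1,\dots,tL$, and $Z_t\doteq z_{(t-1)L+1}$. We collect the outputs, model outputs and noise of the block in $N\times p$ matrices $Y_t$, $Y_t^k$ and $W_t$. Two arrangements are treated together:

- the *vector* arrangement, with $N=LM$ and $p=1$;
- the *matrix* arrangement, with $N=L\ge p=M$ and one row for each time.

Define

$$v(A)\doteq\sqrt{\det(A'A)},\qquad \kappa\doteq N-p-1 .$$

We write $|A|$ for the Euclidean norm, and $\|A\|$ and $s_{\min}(A)$ for the largest and smallest singular values. In the vector arrangement $v(A)=|A|$ and $\kappa=N-2$.

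A *kernel* is a continuous, strictly decreasing function $f:(0,\infty)\to(0,\infty)$. With $R=P^L$ and $\pi_0^k=1/K$, the algorithm is

$$\pi_t^k=\frac{\left(\sum_m\pi_{t-1}^mR_{mk}\right)f\big(v(Y_t-Y_t^k)\big)}{\sum_l\left(\sum_m\pi_{t-1}^mR_{ml}\right)f\big(v(Y_t-Y_t^l)\big)},\qquad \hat Z_t=\arg\max_{\theta_k}\pi_t^k . \tag{3}$$

Ties are broken arbitrarily. Petridis and Kehagias use the vector arrangement and $f(r)=e^{-r^2/(L\sigma^2)}$. The kernel singled out below is the *Newton kernel*

$$f_*(r)=r^{-\kappa}. \tag{4}$$

We call the noise *isotropic* if the blocks $W_t$ are independent copies of a random matrix $W$ with three properties:

- $W$ has a density;
- $OW$ has the same law as $W$ for every orthogonal $N\times N$ matrix $O$;
- $\mathbb E\,s_{\min}(W)^{-\beta}<\infty$ for some $\beta\in(0,2]$.

Nothing is assumed about the tails. We call the noise *Gaussian with covariance $\Sigma$* if the rows of all blocks are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. Such noise is isotropic, and so is noise with multivariate Student or Cauchy blocks. For $p=1$, $\Sigma$ is just the noise level. The matrix arrangement also allows arbitrary correlation between the outputs.

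## 3 Convergence

Let $D_t^k\doteq Y_t-W_t-Y_t^k$ be the noise-free error of model $k$, and let $d_t^{nk}\doteq Y_t^n-Y_t^k$. We call the system *regular* if the following conditions hold.

**(A1)** $P=I+\epsilon G$, where $G$ is a fixed Markov generator with stationary distribution $\mu$, and all entries of $R$ are positive for small $\epsilon>0$.

**(A2)** There are $b>0$ and $\lambda\in(0,1)$ such that, for every parameter sequence, $|D_t^k|\le b$ for all $k,t$, and $|D_t^n|\le b\lambda^j$ whenever the parameter equals $\theta_n$ throughout blocks $t-j+1,\dots,t$.

**(A3)** There is $a>0$ such that $|d_t^{nk}|\ge a$ for all $n\ne k$ and all large $t$. There are probability measures $\nu_{nk}$ such that, for every continuous $\varphi$,
$$\frac1j\sum_{i=t+1}^{t+j}\varphi(d_i^{nk})\to\int\varphi\,d\nu_{nk}\quad\text{as }j\to\infty,\text{ uniformly in }t .$$

Condition (A2) says that the transient caused by a switching dies out. The limit in (A3) exists, for instance, when the model outputs are asymptotically periodic or almost periodic.

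We study $e_t\doteq\Pr(\hat Z_t\ne Z_t)$. Put $h\doteq\log(1/\epsilon)$. We write $e_t\sim\Gamma\epsilon h$ if the upper and lower limits of $e_t$ as $t\to\infty$ both equal $(\Gamma+o(1))\epsilon h$ as $\epsilon\to0$. For given $N$ and $p$, a kernel is *universal* if $\limsup_te_t=O(\epsilon h)$ for every regular system and every isotropic noise. The implied constant may depend on the system and the noise.

**Theorem 1** *A kernel $f$ is universal if and only if*

$$\kappa\ge1\quad\text{and}\quad f(r)=\phi(r^{-\kappa})\ \text{ with }\phi\text{ concave}. \tag{5}$$

*If (5) holds, then for every regular system and isotropic noise $e_t\sim\Gamma(f)\,\epsilon h$, where*

$$\Gamma(f)=L\sum_{m\ne n}\frac{\mu_mG_{mn}}{J_{nm}},\qquad J_{nm}=\int J_f\,d\nu_{nm},\qquad J_f(d)=\mathbb E\log\frac{f(v(W))}{f(v(W+d))}, \tag{6}$$

*and $0<J_{nm}<\infty$. If (5) fails, there are a regular system with two models, a bounded isotropic noise and a number $\gamma<1$ such that*

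$$\liminf_{t\to\infty}\frac1t\sum_{i=1}^te_i\ge\epsilon^\gamma\quad\text{for all small }\epsilon. \tag{7}$$

**Proof:** See the Appendix.

**Remark 1:** In the vector arrangement, (5) says that $f(|x|)$ is superharmonic for $x\neq0$. There is no universal kernel when $LM\le2$, so a scalar output must be processed in blocks of at least three samples. Also, concavity gives $f(r)\ge f(1)r^{2-N}$ for $r\ge1$, and hence $f(|x|)$ is not integrable over $\mathbb R^N$. No universal kernel is proportional to a probability density.

**Remark 2:** Isotropy cannot be replaced by independence and symmetry of the samples. Take $p=1$ and any kernel. Let the noise entries be independent, each equal to $\pm r$ with equal probabilities plus a small uniform perturbation. Let every entry of $d$ be $1-r$. As the perturbation vanishes, the lower limit of $\mathbb E[f(|W+d|)/f(|W|)]$ is at least
$$\frac{2^{-N}f(\sqrt N)+(1-2^{-N})f(\infty)}{f(r\sqrt N)},$$
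which exceeds one for large $r$. Lemma 9 of the Appendix then gives (7).

One might expect the best universal kernel to depend on the noise and on the system. For unimodal noise it does not.

**Theorem 2** *Let $f$ be universal and the system regular.*

*(i) If $p=1$ and the noise is isotropic, with a density which is a nonincreasing function of $|W|$, then $\Gamma(f_*)\le\Gamma(f)$.*

*(ii) If the noise is Gaussian, in either arrangement, then $\Gamma(f_*)<\Gamma(f)$ unless $f$ is a multiple of $f_*$.*

**Proof:** See the Appendix.

We next compare the Newton kernel with arbitrary estimators. By an *estimator* we mean any sequence of functions $\hat Z_t(Y_1,\dots,Y_t)$, which may depend on $\epsilon$, the system and a nominal covariance. Consider Gaussian noise whose covariance in block $i$ is $\Sigma_i$. An estimator is *robust* if, for every compact set $\mathcal S$ of positive definite matrices,

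$$\limsup_{t\to\infty}\ \sup_{\Sigma_1,\dots,\Sigma_t\in\mathcal S}e_t=O(\epsilon h).$$

**Theorem 3** *Let $\kappa\ge1$ and let the system be regular. Then algorithm (3) with kernel $f_*$ is robust. Moreover, in Gaussian noise with constant covariance $\Sigma$ the following bounds hold as $\epsilon\to0$.*

*(i) Every robust estimator satisfies*
$$\liminf_{t\to\infty}e_t\ge(1-o(1))\,\frac{\kappa}{N}\,\Gamma(f_*)\,\epsilon h .$$

*(ii) Suppose that $\|d\,\Sigma^{-1/2}\|^2/N\le\zeta$ on the support of $\nu_{nm}$ whenever $G_{mn}>0$. Then every estimator, robust or not, satisfies*
$$\liminf_{t\to\infty}e_t\ge(1-o(1))\,\frac{\kappa}{N}\,\frac{\log(1+\zeta)}{\zeta}\,\Gamma(f_*)\,\epsilon h .$$

**Proof:** See the Appendix.

**Remark 3:** Part (i) holds at every signal-to-noise ratio. It covers any scheme which estimates the covariance on-line or alters the switching matrix, provided the scheme is robust. Part (ii) covers the optimal filter which is told $\Sigma$. Here $\zeta$ bounds the per-sample signal-to-noise ratio between neighboring models, so little is lost when these models are hard to distinguish.

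## 4 Examples

The following statements are computed from the results of this paper; they are not simulations.

*Two familiar kernels.* Take $p=1$ and white Gaussian noise of variance $\sigma_w^2$. For $f(r)=e^{-r^2/(L\sigma^2)}$,

$$\mathbb E\,\frac{f(|W+d|)}{f(|W|)}=\exp\left\{\frac{|d|^2}{L\sigma^2}\left(\frac{2\sigma_w^2}{L\sigma^2}-1\right)\right\}.$$

By Lemma 9, the failure (7) occurs for a two-model system as soon as $2\sigma_w^2>L\sigma^2$. With multivariate Cauchy noise the expectation is infinite, and (7) occurs for every $\sigma$.

A natural remedy is to maximize the Gaussian likelihood over the variance in each block, or to integrate it against $d\sigma_w/\sigma_w$. Both give the kernel $r^{-N}$. This kernel fails at *every* Gaussian noise level, because $|W+d|^{-N}$ is not integrable near $W=-d$. Lowering the exponent by two makes it universal.

*The dimensions of the induction motor experiment.* Petridis and Kehagias use $L=10$, $M=2$ and ten models with switching between neighbors. Consider any regular system of these dimensions. Writing $A=Y_t-Y_t^k$, Theorem 3 gives the following upper bounds on the asymptotic ratio of error probabilities.

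| Gaussian output noise | Credit multiplier | Ratio to any robust estimator | Ratio to the optimal filter, $\zeta=0.1$ |
|---|---|---|---|
| uncorrelated, unknown common variance | $\lvert A\rvert^{-18}$ | $10/9$ | $1.17$ |
| unknown $2\times2$ covariance | $\det(A'A)^{-7/2}$ | $10/7$ | $1.50$ |

## 5 Conclusions

For regular systems in isotropic noise we have characterized the kernels with which the credit algorithm attains the error order $\epsilon\log(1/\epsilon)$ whatever the noise law. They are the concave increasing functions of the Newton kernel. In Gaussian noise the Newton kernel is the unique best one, up to a constant factor, and no robust estimator improves on it by more than the factor $N/(N-p-1)$.

The results are asymptotic in $\epsilon$. They assume that the true parameter belongs to the model set and that the input does not depend on the measurements. It remains open whether the factor $\kappa/N$ in Theorem 3(i) is exact for weak signals, and which kernels are best when the parameter lies between the values in the model set.

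## A Appendix: Proofs of the Theorems

For a kernel $f$ define

$$X(d)\doteq\frac{f(v(W+d))}{f(v(W))},$$

and write $X_*(d)$ when $f=f_*$. Since $W$ has a density, $v(W+d)>0$ almost surely. The letters $c$ and $C$ denote positive constants which do not depend on $\epsilon$, $t$ or the parameter sequence.

For $p=1$ the first lemma follows from Newton's shell theorem. For general $p$, Matsuda and Strawderman (2022) prove a mean value inequality for $v^{-\kappa}$ over rank-one perturbations, whereas we need the mean over orthonormal frames. We adapt the passage from spheres to balls used for random vectors by König and Kwapień (2001) and by Chasapis, König and Tkocz (2021).

**Lemma 4** *Let $\kappa\ge1$ and let $V$ consist of the first $p$ columns of a Haar distributed orthogonal $N\times N$ matrix. For every $N\times p$ matrix $\delta$,*
$$\mathbb E\big[v(V+\delta)^{-\kappa};\ v(V+\delta)>0\big]\le1 .$$

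**Proof** If $k+p\le N$, the first $k$ rows of $V$ have a density proportional to $\det(I-\Xi'\Xi)^{(N-k-p-1)/2}$ on $\{\Xi:\|\Xi\|<1\}$ (Eaton, 1989, Chapter 7). For $k=\kappa$ the exponent is zero. So, if $[A]$ denotes the first $\kappa$ rows of $A$, then $[V]$ is uniform on $\mathcal B=\{\Xi\in\mathbb R^{\kappa\times p}:\|\Xi\|<1\}$.

Let $O$ be Haar distributed and independent of $V$. For a fixed $A$ of rank $p$, the matrix $OA$ has the law of $V(A'A)^{1/2}$. Hence $[OA]$ is uniform on $\mathcal B(A'A)^{1/2}$. This set has volume $v(A)^\kappa\operatorname{vol}\mathcal B$, and it contains $\eta\mathcal B$ if $s_{\min}(A)\ge\eta$. Conditioning on $V$, we obtain

$$\Pr\big([O(V+\delta)]\in\eta\mathcal B\big)\ge\eta^{\kappa p}\,\mathbb E\big[v(V+\delta)^{-\kappa};\ s_{\min}(V+\delta)\ge\eta\big].$$

Now condition on $O$ instead. Then $[OV]$ is uniform on $\mathcal B$ and $[O\delta]$ is constant, so the same probability is at most $\eta^{\kappa p}$. Divide by $\eta^{\kappa p}$ and let $\eta\downarrow0$. ∎

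**Lemma 5** *Suppose that (5) holds and the noise is isotropic. Then for all $d$*

$$\mathbb EX(d)\le1,\qquad \mathbb E\log^2X(d)\le C|d|^\beta. \tag{A.1}$$

*The functions $\mathbb E\sqrt{X(d)}$ and $J_f(d)$ are continuous, and for $d\ne0$ we have $\mathbb E\sqrt{X(d)}<1$ and $J_f(d)>0$.*

**Proof** Write $W=VS$ with $S=(W'W)^{1/2}$. By isotropy, $V$ is independent of $S$ and distributed as in Lemma 4. Since $X_*(d)=v(V+dS^{-1})^{-\kappa}$, we have $\mathbb E[X_*\mid S]\le1$. Also $X=\phi(x_0X_*)/\phi(x_0)$, where $x_0=(\det S)^{-\kappa}$. As $\phi$ is concave and increasing, Jensen's inequality gives $\mathbb EX\le1$.

Since $\phi$ is positive and concave, $\phi(x)/x$ is nonincreasing. Therefore $|\log X|\le|\log X_*|$. Put $\xi=|d|/s_{\min}(W)$. The singular values of $V+dS^{-1}$ lie in $[1-\xi,1+\xi]$. So $|\log X_*|\le2\kappa p\,\xi$ if $\xi\le1/2$, and always $\log X_*\ge-\kappa p\log(1+\xi)$. Using $\log^2x\le x$ for $x\ge1$, we also get
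$$\mathbb E[\log^2X_*\mid S]\le1+\kappa^2p^2\log^2(1+\xi).$$
Applying the first bound for $\xi\le1/2$ and this one for $\xi>1/2$ gives $\mathbb E[\log^2X_*\mid S]\le C\xi^\beta$, and (A.1) follows.

If $d_j\to d$, then $X(d_j)\to X(d)$ almost surely. By (A.1), $\sqrt{X(d_j)}$ and $\log X(d_j)$ are uniformly integrable. This proves continuity.

Suppose that $\mathbb E\sqrt{X(d)}\ge1$. Then $\mathbb E(\sqrt X-1)^2\le0$, so $v(W+d)=v(W)$ almost surely. The polynomial $v(A+d)^2-v(A)^2$ thus vanishes on a set of positive measure, and hence identically. Choose $A$ with orthonormal columns such that $d=A(d'd)^{1/2}$. Then $\det(I+(d'd)^{1/2})=1$, so $d=0$. Finally, $J_f(d)\ge-2\log\mathbb E\sqrt{X(d)}$ by Jensen's inequality. ∎

The next lemma is a tail bound of the type studied by Kesten (1973). We prove it directly, because our factors are not identically distributed.

**Lemma 6** *Let $X_1,\dots,X_T$ be independent and nonnegative, with $\mathbb EX_i\le1$ and $\mathbb E\sqrt{X_i}\le\rho<1$. Then $S=\sum_{j=1}^TX_1\cdots X_j$ satisfies $\Pr(S>x)\le64(1-\rho)^{-2}/x$ for all $x>0$.*

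**Proof** Let $\tau$ be the first index at which the partial sum exceeds $x$. On $\{\tau\le T\}=\{S>x\}$ put $S'=1+\sum_{j>\tau}X_{\tau+1}\cdots X_j$. Subadditivity of the square root gives $\mathbb E[\sqrt{S'}\mid\tau]\le1/(1-\rho)$.

Let $\eta=(1-\rho)^2/16$. If $S>2x$, then $X_1\cdots X_\tau S'>x$, so either $\max_jX_1\cdots X_j>\eta x$ or $S'>1/\eta$. The maximal inequality for nonnegative supermartingales and Markov's inequality give

$$\Pr(S>2x)\le\frac1{\eta x}+\frac14\Pr(S>x).$$

The number $m=\sup_xx\Pr(S>x)$ is at most $\mathbb ES\le T$, and it satisfies $m\le2/\eta+m/2$. Hence $m\le4/\eta$. ∎

In the next two lemmas we assume (5), isotropic noise and a regular system, and we condition on the parameter sequence. Put $T=\lceil Bh\rceil$, with $B$ a sufficiently large constant. We take $\epsilon$ small, and then $t$ so large that the lower bound in (A3) applies to all blocks considered.

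Let $X_i^k=f(v(W_i+D_i^k))/f(v(W_i))$. These variables are independent for different $i$, and $X_i^k$ has the law of $X(D_i^k)$. The credits are proportional to the solution of

$$q_i^k=\Big(\sum_mq_{i-1}^mR_{mk}\Big)X_i^k .$$

Give a path $(k_{t_0},\dots,k_t)$ the *weight* $\prod_{i=t_0+1}^tR_{k_{i-1}k_i}X_i^{k_i}$. Then $q_t^k$ is the sum, over paths ending at $k$, of $q_{t_0}^{k_{t_0}}$ times the weight. By (A.1), the expected weight of a path is at most its probability under $R$. By (A1),

$$1-R_{kk}\le C\epsilon,\qquad R_{kl}\ge c\epsilon^L,\qquad R_{kl}\ge c\epsilon\ \text{ if }G_{kl}>0,\qquad \sum_l\sqrt{R_{kl}}\le1+C\sqrt\epsilon .$$

Let $\rho<1$ bound $\mathbb E\sqrt{X(d)}$ on $a/2\le|d|\le b$, and fix $j_0$ with $b\lambda^{j_0}\le a/2$. Since $D_i^k=D_i^n+d_i^{nk}$, we have $\mathbb E\sqrt{X_i^k}\le\rho$ for all $k\ne n$ whenever the parameter equals $\theta_n$ throughout blocks $i-j_0+1,\dots,i$.

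**Lemma 7** *If the parameter equals $\theta_n$ throughout blocks $t-2T+1,\dots,t$, then for $0<x\le1$*
$$\Pr\Big(\sum_{k\ne n}\pi_t^k\ge x\,\pi_t^n\Big)\le C\epsilon/x .$$

**Proof** Let $t_0=t-T$. By (A2) and (A.1),
$$\mathbb E\sum_{i=t_0+1}^t|\log X_i^n|\le CT\lambda^{\beta T/2}\le\epsilon$$
when $B$ is large. So the sum is at most $1/2$ outside an event of probability $2\epsilon$. In that case, keeping only the paths which stay at $n$ after their first step, we get

$$q_t^n\ge q_i^n/2\quad(t_0\le i\le t),\qquad q_t^n\ge c\epsilon^L\sum_kq_{t_0}^k .$$

Classify the paths which end outside $n$ by their last visit to $n$. This gives

$$\sum_{k\ne n}q_t^k/q_t^n\le C\epsilon^{-L}S_0+2S_1+2S_2 . \tag{A.2}$$

Here $S_0$ is the total weight of the paths from time $t_0$ to time $t$ which avoid $n$. The sums $S_1$ and $S_2$ run over the paths which start from $n$ at some time in $[t_0,t)$, leave it at once and do not return by time $t$. Those in $S_1$ have exactly one jump, and those in $S_2$ have at least two.

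By subadditivity of the square root, $\mathbb E\sqrt{S_0}\le K\rho^T(1+C\sqrt\epsilon)^T\le\epsilon^{1+L/2}$ when $B$ is large. Next,
$$S_1\le C\epsilon\sum_{k\ne n}\sum_{j=1}^TX_t^kX_{t-1}^k\cdots X_{t-j+1}^k,$$
and Lemma 6 applies to each inner sum. Finally, $\mathbb ES_2\le C(\epsilon T)^2\le C\epsilon$. Thus each of the three terms in (A.2) exceeds $x/4$ with probability at most $C\epsilon/x$. ∎

**Lemma 8** *Let $G_{mn}>0$, $1\le j<2T$ and $\tau=t-j$. Suppose that the parameter equals $\theta_m$ throughout the $2T$ blocks before block $\tau$, and $\theta_n$ throughout blocks $\tau+1,\dots,t$. Fix $\eta\in(0,1)$. As $\epsilon\to0$, the probability that $\hat Z_t=\theta_n$ tends to zero if $j\le(1-\eta)h/J_{nm}$, and to one if $j\ge(1+\eta)h/J_{nm}$. The convergence is uniform in $j$, $t$ and the parameter sequence.*

**Proof** The orders in probability $O_P$ and $o_P$ below are all uniform. Normalize so that $q_{\tau-1}^m=1$, and consider paths from time $\tau-1$ to time $t$. By Lemma 7, $\sum_{k\ne m}q_{\tau-1}^k=O_P(\epsilon)$.

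Let $\Omega=\prod_{i=\tau}^tR_{mm}X_i^m$ be the weight of the path which stays at $m$. By (A.1), $\log\Omega$ has variance $O(h)$. Also $|D_i^m-d_i^{nm}|\le b\lambda^{i-\tau}$, and $J_f$ is uniformly continuous on bounded sets. So (A3) gives

$$\log\Omega=-jJ_{nm}+o_P(h). \tag{A.3}$$

Suppose first that $j\le(1-\eta)h/J_{nm}$. Then $q_t^m\ge\Omega\ge\epsilon^{1-\eta/2}$ with probability tending to one. On the other hand,
$$\mathbb E[q_t^n\mid q_{\tau-1}]\le\sum_{k\ne m}q_{\tau-1}^k+C\epsilon T,$$
so $q_t^n=O_P(\epsilon h)$. This proves the first claim.

Now let $j\ge(1+\eta)h/J_{nm}$. By (A2) and (A.1), $\Lambda=\sum_{i=\tau}^t|\log X_i^n|$ has bounded mean. We have

$$q_t^n\ge c\epsilon e^{-\Lambda},\qquad q_t^n\ge\tfrac12e^{-\Lambda}q_i^n\quad(\tau-1\le i\le t).$$

Hence the paths which visit $n$ but end elsewhere contribute at most $2e^\Lambda q_t^nS$, where $S$ is the total weight of the final excursions from $n$. Since $\mathbb ES\le C\epsilon T$, this contribution is $o_P(1)\,q_t^n$.

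The paths which avoid $n$ contribute at most $\Omega+O_P(\epsilon)S'+S''$. Here $S'$ is the total weight of all such paths, and $S''$ is the total weight of those with at least one jump. We have

$$\mathbb E\sqrt{S'}\le K\rho^{j-j_0}(1+C\sqrt\epsilon)^{j+1}=o(1),$$

$$\mathbb E\sqrt{S''}\le K\rho^{j-j_0}\big((1+C\sqrt\epsilon)^{j+1}-1\big)\le C\sqrt\epsilon\,j\rho^j=o(\sqrt\epsilon).$$

By (A.3), $\Omega=o_P(\epsilon)$. So these paths contribute $o_P(\epsilon)$, which is again $o_P(1)\,q_t^n$. ∎

The next lemma shows that the inequality $\mathbb EX(d)\le1$ is also necessary.

**Lemma 9** *Let $f$ be any kernel, and let the noise blocks be independent and identically distributed with a density. If $1<\mathbb EX(d)\le\infty$ for some $d$, then (7) holds for a regular two-model system and some $\gamma<1$.*

**Proof** Take $G_{12}=G_{21}=1$, with $g=0$ for $\theta_1$ and $g=u_s$ for $\theta_2$. Let the input be periodic with every block equal to $-d$. This system is regular, because $d\ne0$.

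Choose an event $\mathcal F$ on which $|\log X(d)|$ is bounded and for which $m\doteq\mathbb E[X(d);\mathcal F]>1$. Let $Q$ be the law with density $X(d)1_{\mathcal F}/m$ relative to the law of $W$. By Jensen's inequality,
$$\bar x\doteq\mathbb E_Q\log X\ge-\log\mathbb E_Q(1/X)\ge\log m>0 .$$
Put $\eta=(\log m)/(4\bar x)$ and $j=\lceil(1+\eta)h/\bar x\rceil$, and let $\Pi$ be the product of $j$ independent copies of $X(d)$. Under $Q$, the law of large numbers gives $2/\epsilon<\Pi<\epsilon^{-1-2\eta}$ with probability at least $1/2$ for small $\epsilon$. Changing back the measure,

$$\Pr(\Pi>2/\epsilon)\ge\tfrac12m^j\epsilon^{1+2\eta}\ge\tfrac12\epsilon^{1-2\eta}.$$

With probability at least $1/4$ the parameter equals $\theta_1$ throughout blocks $t+1,\dots,t+j$. In these blocks $X_i^1=1$, and the odds $\omega_i=\pi_i^2/\pi_i^1$ satisfy

$$\omega_i=X_i^2\,\frac{R_{12}+\omega_{i-1}R_{11}}{R_{11}+\omega_{i-1}R_{12}} ,$$

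where the $X_i^2$ are independent copies of $X(d)$. The fraction is always at least $\epsilon$, and it is at least $\omega_{i-1}R_{11}$ when $\omega_{i-1}\le1$. If all $j$ estimates are correct, it follows that $1\ge\omega_{t+j}\ge\epsilon R_{11}^{j-1}\Pi\ge\epsilon\Pi/2$. Therefore $\sum_{i=t+1}^{t+j}e_i\ge\epsilon^{1-2\eta}/8$ for every $t$. Since $j=O(h)$, (7) holds with $\gamma=1-\eta$. ∎

**Lemma 10** *Let $\kappa\ge1$. In Gaussian noise with $\Sigma=I$,*
$$J_{f_*}(d)\ge\frac\kappa2\log\det\Big(I+\frac{d'd}N\Big).$$

**Proof** Let $\chi_k^2(\ell)$ be a chi-square variable with $k$ degrees of freedom and noncentrality $\ell$, and put $\psi_k(\ell)=\mathbb E\log\chi_k^2(\ell)-\mathbb E\log\chi_k^2(0)$. The law of $\chi_k^2(\ell)$ is that of $\chi_{k+2n}^2(0)$, with $n$ Poisson of mean $\ell/2$. Also $\mathbb E\log\chi_{k+2}^2(0)-\mathbb E\log\chi_k^2(0)=2/k$. Hence
$$\psi_k'(\ell)=\mathbb E\frac1{k+2n}\ge\frac1{k+\ell}.$$
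So $\psi_k$ is increasing and $\psi_k(\ell)\ge\log(1+\ell/k)$. This settles the case $p=1$.

For $p>1$, the singular value decomposition lets us assume that column $i$ of $d$ is $\sqrt{\ell_i}\,\mathbf e_i$, where $\mathbf e_i$ is the $i$-th unit vector. Add these columns to $W$ one at a time. It suffices to show that step $i$ raises $\mathbb E\log v^2$ by at least $\psi_N(\ell_i)$.

Let $\mathcal P$ be the projection onto the orthogonal complement of the other $p-1$ columns, a space of dimension $\kappa+2$. The volume $v$ is the volume spanned by those columns times the length of the projection of column $i$. So the increase equals $\mathbb E\psi_{\kappa+2}(\ell_i|\mathcal P\mathbf e_i|^2)$. If the other columns have mean zero, the increase also equals $\psi_N(\ell_i)$, as one sees by orthogonalizing with column $i$ first. It remains to show that $|\mathcal P\mathbf e_i|^2$ is stochastically smallest in this case.

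In the matrix of the other columns, let $x'$ be row $i$ and let $H$ consist of the remaining rows. Then $x$ is standard Gaussian and independent of $H$, and

$$|\mathcal P\mathbf e_i|^2=1-x'(H'H+xx')^{-1}x=\frac1{1+x'(H'H)^{-1}x}.$$

Given $x$, choose an orthogonal $U$ with first column $x/|x|$. Then $x'(H'H)^{-1}x=|x|^2/\Delta^2$, where $\Delta$ is the distance of the first column of $HU$ from the span of its other columns. Given $x$ and those columns, $\Delta^2$ is noncentral chi-square with $\kappa+2$ degrees of freedom. It is central, and hence stochastically smallest, when $H$ has mean zero. ∎

**Proof of Theorem 1** Assume (5). By Lemma 5 and (A2)–(A3), $0<J_{nm}<\infty$. Take $B>1/J_{nm}$ for all $n\ne m$. Say that a switching occurs in a block if $z_s\ne z_{s+1}$ for some time $s$ in it, and consider blocks $t-4T,\dots,t$.

Two or more switchings occur in these blocks with probability $O(\epsilon^2h^2)$. A switching occurs in block $t$ with probability $O(\epsilon)$. If none occurs in the last $2T$ blocks, the conditional error probability is $O(\epsilon)$, by Lemma 7 with $x=1$.

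In the remaining case there is exactly one switching, from some $\theta_m$ to some $\theta_n$, in a block $t-j$ with $1\le j<2T$. For given $m$, $n$ and $j$ this has probability $L\epsilon\mu_mG_{mn}(1+O(\epsilon h))$. Apply Lemma 8, sum over $j$, $m$ and $n$, and let $\eta\downarrow0$. The result is $e_t\sim\Gamma(f)\epsilon h$.

Now suppose that (5) fails. Let $\Phi(r)$ be $r^{-\kappa}$, $-\log r$ or $-r$, according as $\kappa\ge1$, $\kappa=0$ or $\kappa=-1$. Then $\Phi(|x|)$ is harmonic on $\mathbb R^{\kappa+2}\setminus\{0\}$. Write $f=\phi\circ\Phi$. The function $\phi$ is not concave. For $\kappa\ge1$ this is the hypothesis. For $\kappa\le0$ it holds because $\phi$ is positive and strictly increasing on an interval which is unbounded below.

So on some interval $[x_1,x_2]$ the difference between $\phi$ and its chord has a negative minimum. Let $x_0=\Phi(r)$ be the smallest minimizer; it is an interior point. Every nonconstant random variable $\xi\in[x_1,x_2]$ with mean $x_0$ falls below $x_0$ with positive probability, and therefore satisfies $\mathbb E\phi(\xi)>\phi(x_0)$.

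Let $o_1,\dots,o_p$ be the first columns of a Haar matrix and put $A=(ro_1,o_2,\dots,o_p)$, so that $v(A)=r$. Let $d=(\delta,0,\dots,0)$, with $\delta\ne0$ small. Then $v(A+d)=|ro_1+\mathcal P\delta|$, where $\mathcal P$ projects onto the orthogonal complement of $o_2,\dots,o_p$. Given these vectors, $o_1$ is uniform on the unit sphere of that complement, which has dimension $\kappa+2$. By the mean value property, $\xi=\Phi(v(A+d))$ has mean $x_0$. It is nonconstant, and it lies in $[x_1,x_2]$ when $\delta$ is small. Hence $\mathbb E[f(v(A+d))/f(v(A))]>1$.

Finally, let $W=A+\eta U$, with $U$ independent of $A$ and uniform on $\{|U|\le1\}$. For small $\eta$ this noise is bounded and isotropic, and $\mathbb EX(d)>1$ by Fatou's lemma. Lemma 9 gives (7), so $f$ is not universal. ∎

**Proof of Theorem 2** Since $\phi(x)/x$ is nonincreasing, $\chi(r)=\log(f_*(r)/f(r))$ is nonincreasing. By Lemma 5, $\chi(v(W))-\chi(v(W+d))$ is integrable, and Fubini's theorem gives

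$$J_{f_*}(d)-J_f(d)=\int_0^\infty\big[\Pr(v(W)\le r)-\Pr(v(W+d)\le r)\big]\,(-d\chi(r)). \tag{A.4}$$

By Anderson's inequality (Anderson, 1955), translating a symmetric density with convex upper level sets cannot increase the probability of a symmetric convex set. So the bracket is nonnegative in case (i), and the claim follows from (6).

In case (ii) it suffices to examine the bracket for $\Sigma=I$, because $v(A\Sigma^{1/2})=v(A)\det\Sigma^{1/2}$. Add the columns $\delta_i$ of $d$ to $W$ one at a time. Given the other columns, $v^2$ is a positive multiple of $\chi_{\kappa+2}^2(|\mathcal P\delta_i|^2)$, with $\mathcal P$ as in Lemma 10. The distribution function of this variable is strictly decreasing in the noncentrality. For the first nonzero column, $\mathcal P\delta_i\ne0$ almost surely. So for $d\ne0$ the bracket is positive for all $r>0$, and (A.4) is positive unless $\chi$ is constant. ∎

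**Proof of Theorem 3** The proof of Lemma 7 uses only three properties of the noise: independence of the blocks, (A.1) and the bound $\rho<1$. Under covariance $\Sigma_i$, the variable $X_*(d)$ has the law which $X_*(d\Sigma_i^{-1/2})$ has under covariance $I$. So these properties hold with common constants for $\Sigma_i\in\mathcal S$. A switching occurs in the last $2T$ blocks with probability $O(\epsilon h)$, and robustness follows.

For the lower bounds we use a change of measure, as in (Lai, 1998). Multiplying all blocks on the right by $\Sigma^{-1/2}$ leaves $\Gamma(f_*)$ unchanged, so we take $\Sigma=I$.

(i) Define
$$I(d)=\frac N2\log\det\Big(I+\frac{d'd}N\Big),\qquad I_{nm}=\int I(d)\,d\nu_{nm}.$$
Fix $\eta\in(0,1)$, a pair with $G_{mn}>0$, an integer $1\le j\le(1-\eta)h/I_{nm}$, and a time $s$ in block $\tau=t-j$. Consider the events

$$\mathcal A=\{z_s=\theta_m,\ z_{s+1}=\dots=z_{tL}=\theta_n\},\qquad\mathcal A'=\{z_s=\dots=z_{tL}=\theta_m\}.$$

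Their probabilities are $(1+o(1))\epsilon\mu_mG_{mn}$ and $(1+o(1))\mu_m$.

Let $Q$ be the law of $(z_1,\dots,z_s,Y_1,\dots,Y_t)$ given $\mathcal A$, with covariance $I$ in every block. Let $Q'$ be its law given $\mathcal A'$, with covariance $\Sigma_i=I+(d_i^{nm})'d_i^{nm}/N$ in blocks $\tau<i\le t$ and covariance $I$ in the others. These matrices lie in a fixed compact set, so robustness gives $Q'(\hat Z_t=\theta_n)\le C\epsilon h$ for all large $t$.

By the Markov property, $(z_1,\dots,z_s)$ has the same law under $Q$ and $Q'$. Given this vector, the blocks are independent and Gaussian under both laws, and those before block $\tau$ have the same distribution. For $i\ge\tau$ the means differ by $\delta_i=d_i^{nm}+O(\lambda^{i-\tau})$, by (A2). For $i>\tau$ the Kullback–Leibler divergence of block $i$ is therefore

$$\tfrac12\Big\{\operatorname{tr}\big[\Sigma_i^{-1}(NI+\delta_i'\delta_i)\big]-Np+N\log\det\Sigma_i\Big\}=I(d_i^{nm})+O(\lambda^{i-\tau}),$$

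and for $i=\tau$ it is bounded. The log-likelihood ratio of each block has bounded variance. By (A3) and Chebyshev's inequality, $\log(dQ/dQ')\le(1-\eta/2)h$ with $Q$-probability $1-o(1)$. Hence

$$Q(\hat Z_t=\theta_n)\le o(1)+\epsilon^{-1+\eta/2}\,C\epsilon h=o(1),$$

uniformly in $s$ and in large $t$. On $\mathcal A$ we have $Z_t=\theta_n$, and the events $\mathcal A$ are disjoint for different $(s,m,n)$. Summing over them and letting $\eta\downarrow0$,

$$\liminf_{t\to\infty}e_t\ge(1-o(1))\,L\epsilon h\sum_{m\ne n}\frac{\mu_mG_{mn}}{I_{nm}}. \tag{A.5}$$

By Lemma 10, $I_{nm}\le(N/\kappa)J_{nm}$, with $J_{nm}$ computed for $f_*$. This proves (i).

(ii) Repeat the argument with $\Sigma_i=I$ in all blocks, so that $I(d)$ is replaced by $|d|^2/2$. For times $t$ with $e_t>\Gamma(f_*)\epsilon h$ there is nothing to prove. For the others,
$$Q'(\hat Z_t=\theta_n)\le e_t/\Pr(\mathcal A')\le C\epsilon h$$
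holds without robustness. So at these times $e_t$ obeys the bound in (A.5), with the new $I_{nm}$. On the relevant supports the eigenvalues of $d'd/N$ lie in $[0,\zeta]$, where $x\le\zeta\log(1+x)/\log(1+\zeta)$. Lemma 10 then gives

$$\frac{|d|^2}2\le\frac{\zeta}{\log(1+\zeta)}\cdot\frac N\kappa\,J_{f_*}(d),$$

and (ii) follows. ∎
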